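# How Long Do Similar Graphs Learn the Same Routes? A Worst-Case Log-Log Horizon for Edge Descent from Unweighted Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

If two graphs represent nearly the same population, for how long will gradient descent on their edges make the same changes to both? The edge sensitivity of a smooth graph neural network is known to be Lipschitz in the cut norm. The corresponding guarantee for repeated updates assumes $L^2$ closeness, which for unweighted graphs means agreement on almost every pair of nodes.

We determine how much of the cut guarantee survives projected descent on the task loss, uniformly in the step size. Fix a residual message-passing network with a ridge readout and a $C_b^3$ activation. Two unweighted graphs at cut distance $\varepsilon$ remain within $C_\alpha e^{CT}\log^{-\alpha}(1/\varepsilon)$ after total training time $T$, for every $\alpha<5$. Conversely, we construct one fixed network and pairs of $n$-vertex graphs at cut distance at most $n^{-1/2}$ whose sensitivities differ by at least $c(\log n)^{-11/2}$ after constant time. This holds for every step size at most $(\log n)^{-3}$.

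After time $O(\log\log n)$, the two runs have stopped at losses that differ by a constant. The worst-case time for which cut distance controls edge learning is therefore $\Theta(\log\log(1/\varepsilon))$. At fixed time no Hölder bound is uniform in the step size, and the best exponent of the logarithm lies between $5$ and $11/2$.

## 1 Introduction

An edge sensitivity says which routes a task would like to strengthen. Acting on it changes the graph, which changes the sensitivity in turn. We ask a question about this loop: *if two graphs start close in cut norm, how long do their updates stay close?*

Anonymous (2026) proves two results on either side of this question. The sensitivity field is Lipschitz in the cut norm, so it tolerates persistent edge noise. Projected updates are stable in $L^2$: after $K$ steps of size $\eta$, an error $\varepsilon$ grows to at most $2e^{CT}\varepsilon$, where $T=K\eta$. The second result covers times of order $\log(1/\varepsilon)$, but it does not cover persistent edge noise. One might hope to combine the topology of the first result with the horizon of the second.

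We show that changing the topology shortens the horizon exponentially. The cause is the projection onto $[0,1]$. Each route remembers its initial value through the *range* of its accumulated sensitivity. This is a nonsmooth function of the entire histories of its two endpoints. Even at fixed width, those histories can carry arbitrarily many bits, so the projection can detect edge patterns that are almost invisible in cut norm.

Our lower bound realizes this mechanism in a fixed network. Two graphs encode different residues of an inner product on the Boolean cube. In constant time, small-step descent turns their cut distance of at most $n^{-1/2}$ into a discrepancy of order at least $(\log n)^{-11/2}$.

Our upper bound shows that no network in the class does much worse. Clipping cannot make node histories very rough, and this limits the discrepancy to $(\log n)^{-5+o(1)}$ at fixed time. Together the bounds determine the order of the horizon.

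## 2 Related Work

**Cut stability of neural computation.** Levie (2023) proves cut-Lipschitz bounds for message passing. Anonymous (2026), whose model and update rule we use, proves such a bound for the derivative with respect to the graph. Herbst & Jegelka (2025) show that entrywise nonlinearities are discontinuous in cut norm, although higher-order networks can still transfer between samples. We study a nonlinearity applied an unbounded number of times within a bounded training time.

**Optimizing large graphs.** Oh et al. (2024) construct gradient flows on graphons. Harchaoui et al. (2022) obtain scaling limits of projected gradient methods. Their diffusion limit assumes $L^2$ convergence of the initial kernels, and they observe that cut convergence does not suffice there. Athreya et al. (2023) retain the distribution of each edge weight by using measure-valued graphons. Equation (5) below is a two-point instance of that idea. To our knowledge, this literature does not determine a worst-case cut modulus or horizon for unweighted initial graphs.

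**Tools from other areas.** The duality between factorization norms and discrepancy comes from communication complexity (Linial & Shraibman, 2009). So does the use of oscillating patterns to expose the complexity of functions of inner products (Razborov, 2003; Sherstov, 2011). Our upper bound uses adaptive splines (Birman & Solomjak, 1967) and the Chebyshev approximation of OR (Nisan & Szegedy, 1994). It was guided by quantum search protocols (Buhrman et al., 1998) and phase estimation. Lemma 1 is an elementary property of two-sided reflection; see Kruk et al. (2007) for the general theory.

## 3 From One Derivative to Repeated Updates

**Network and task.** An instance $\mathcal Z=(W,x,y,m)$ consists of a symmetric kernel $W:[0,1]^2\to[0,1]$, inputs $x$, targets $y$, and a mask $m:[0,1]\to[0,1]$ of mass $\bar m$. Finite graphs are identified with their equal-cell step kernels. An instance is *unweighted* if $W$ takes values in $\{0,1\}$.

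With $(D_Wh)(u)=\int W(u,v)[h(v)-h(u)]\,dv$ and $h^0=x$, the network computes features in $\mathbb R^d$ by

$$z^\ell=B_0h^\ell+B_1D_Wh^\ell+\beta,\qquad h^{\ell+1}=(1-\Delta\tau)h^\ell+\Delta\tau\,\sigma(z^\ell).$$

Its loss is

$$\Phi(W)=\min_R\ \frac1{2\bar m}\int m\,\|Rh^L-y\|^2+\frac\mu2\|R\|_F^2 .$$

**Standing assumptions.** Depth, dimensions and feature parameters are fixed. Signals are uniformly bounded, $\bar m$ is bounded below, $0<\Delta\tau\le1$, and $\mu>0$. The activation acts coordinatewise and lies in $C_b^3$, which is one derivative more than Anonymous (2026) requires. We set that paper's fidelity coefficient to zero. Constants may depend on these data, but never on graph size, $\eta$, $K$ or $T$.

**Sensitivity.** At the optimal readout $R$, set $p^L=(m/\bar m)R^\top(Rh^L-y)$ and

$$q^\ell=D\sigma(z^\ell)^\top p^{\ell+1},\qquad r^\ell=B_1^\top q^\ell,\qquad p^\ell=(1-\Delta\tau)p^{\ell+1}+\Delta\tau\,(B_0^\top q^\ell+D_Wr^\ell).$$

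We use two results of Anonymous (2026). Its Theorem 1 states that $D\Phi[V]=-\langle S_W,V\rangle$ for bounded symmetric $V$, where

$$S_W(u,v)=\frac{\Delta\tau}2\sum_{\ell<L}[h^\ell(u)-h^\ell(v)]^\top[r^\ell(u)-r^\ell(v)].\tag{1}$$

All states and adjoints are uniformly bounded. Write

$$\|Q\|_\square=\sup_{\|f\|_\infty,\|f'\|_\infty\le1}\Big|\int Q(u,v)f(u)f'(v)\,du\,dv\Big|,$$

and let $d_{\square,1}$ be the cut distance of the kernels plus the $L^1$ distances of the three signals. Its Theorem 2 states that sensitivities and states (in $L^1$) and readouts are Lipschitz in $d_{\square,1}$. In particular,

$$\|S_{\mathcal Z}-S_{\widetilde{\mathcal Z}}\|_1+|\Phi_{\mathcal Z}-\Phi_{\widetilde{\mathcal Z}}|\le C\,d_{\square,1}(\mathcal Z,\widetilde{\mathcal Z}).\tag{2}$$

**Updates.** With $\operatorname{clip}$ denoting projection onto $[0,1]$, descent is

$$W^0=W,\qquad W^{j+1}=\operatorname{clip}(W^j+\eta S_j),\qquad S_j=S_{W^j}.\tag{3}$$

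We compare two runs with the same step size through

$$\Gamma_K=\|W^K-\widetilde W^K\|_\square+\|S_K-\widetilde S_K\|_1+|\Phi(W^K)-\widetilde\Phi(\widetilde W^K)|.$$

## 4 What a Route Remembers

For each pair of nodes, follow the weight it would have if it began as an edge and the weight it would have if it began as a non-edge:

$$a_0=1,\quad b_0=0,\qquad a_{j+1}=\operatorname{clip}(a_j+\eta S_j),\quad b_{j+1}=\operatorname{clip}(b_j+\eta S_j).\tag{4}$$

For an unweighted instance, (3) is equivalent to

$$W^j=Wa_j+(1-W)b_j,\qquad S_j=S_{W^j}.\tag{5}$$

For a general kernel, we call (4)–(5) the *mixture dynamics*. Put $X_j=\eta\sum_{i<j}S_i$, and let $\operatorname{osc}$ denote maximum minus minimum.

**Lemma 1 (Memory kernel).** *The difference $g_j=a_j-b_j$ is*

$$\boxed{g_j=\Big(1-\operatorname*{osc}_{0\le i\le j}X_i\Big)_+.}\tag{6}$$

*Wherever the oscillation is at most one, $b_j=X_j-\min_{i\le j}X_i$.*

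**Lemma 2 (Comparison of trajectories).** *For two runs of the mixture dynamics, let $\varepsilon_j$ be $\|(W-\widetilde W)g_j\|_\square$ plus the $L^1$ distances of the signals. If $K\eta\le T$, then*

$$\Gamma_K\le C\varepsilon_K+Ce^{CT}\eta\sum_{j<K}\varepsilon_j.$$

**What must be controlled.** The initial discrepancy enters only after entrywise multiplication by $g_j$. The question is how much this multiplication can enlarge a small cut norm.

## 5 The Horizon of Cut Stability

### 5.1 A logarithmic modulus for every network

**Theorem 3 (Cut stability uniformly in the step size).** *Under the standing assumptions, for every $0<\alpha<5$ there are constants $C_\alpha,C$ with the following property. If two unweighted instances satisfy $d_{\square,1}\le\varepsilon\le1/2$, then for all $\eta>0$ and all $K$ with $K\eta\le T$,*

$$\boxed{\Gamma_K\le C_\alpha\,e^{CT}\log^{-\alpha}(1/\varepsilon).}\tag{7}$$

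Some restriction on the initial weights is necessary. A small step moves the constant kernel $1/2$ by $\eta S$. By (5), it moves a cut-close unweighted graph by about $\eta S/2$ on average.

**Where the exponent comes from.** Node histories have time derivatives of bounded variation, so about $k$ numbers describe them to accuracy $k^{-2}$. The product of two residual histories is then of size $k^{-4}$. A smooth rounding of comparable cost resolves it to accuracy $k^{-5}$, up to smaller factors. Appendices A.2 and A.3 give the argument.

### 5.2 A network that nearly attains the bound

**Theorem 4 (Separation of cut-close graphs).** *There are a network satisfying the standing assumptions, with a smooth increasing activation, and constants $c,C,T_0>0$ with the following property. For every large even $k$ there are simple graphs $A,\widetilde A$ on $n=10\cdot2^k$ vertices, with common signals and*

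$$\|A-\widetilde A\|_\square\le n^{-1/2},$$

*such that the following hold for every $0<\eta\le(\log n)^{-3}$.*

*(i) If $T=K\eta\ge T_0$, then*

$$\boxed{\min\big\{\|A^K-\widetilde A^K\|_\square,\ \|S_K-\widetilde S_K\|_1\big\}\ge c\min\big\{1,\ e^{cT}(\log n)^{-11/2}\big\}.}\tag{8}$$

*(ii) If $K\eta\ge C\log\log n$, both runs have reached fixed points, and their losses differ by at least $c$.*

**How the example works.** Each probe node stores a $k$-bit code in its edges to a set of anchors. Descent removes those edges at different times, so the probe's message plays the code back as bumps of height $k^{-2}$ and duration of order $k^{-1}$.

A route between two probes accumulates the inner product of their codes in units of order $k^{-5}$, and the memory kernel records its positive part. This has correlation of order $k^{-1/2}$ with a pattern of cut norm at most $2^{-k/2}$. An instability, switched on afterwards, amplifies the resulting $k^{-11/2}$ imbalance. Appendices A.4–A.6 give the construction.

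Let $\Omega(\varepsilon,T)$ be the supremum of $\Gamma_K$ over unweighted pairs with $d_{\square,1}\le\varepsilon$ and all $\eta,K$ with $K\eta\le T$.

**Corollary 5 (Log-log horizon).** *For the network of Theorem 4 and every sufficiently small fixed $c_1>0$,*

$$\sup\{T:\Omega(\varepsilon,T)\le c_1\}=\Theta\big(\log\log(1/\varepsilon)\big)\qquad(\varepsilon\to0).$$

*For each fixed $T\ge T_0+1$, $\Omega(\varepsilon,T)$ is not $O(\log^{-\alpha}(1/\varepsilon))$ for any $\alpha>11/2$.*

This follows from the two theorems by taking the smallest admissible $n\ge\varepsilon^{-2}$.

### 5.3 Independent samples stay close for longer

**Proposition 6 (Bernoulli samples).** *Let $A,\widetilde A$ be Bernoulli samples of the same $n$-cell mean kernel with zero diagonal, with common fixed step signals. If $K\eta\le T$, then $\mathbb E\,\Gamma_K\le Ce^{CT}n^{-1/2}$.*

Random samples therefore agree for a time at least of order $\log n$. The graphs of Theorem 4 satisfy the same $O(n^{-1/2})$ cut bound as two such samples. No argument that uses only that bound can recover the longer horizon.

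## 6 Discussion

The cut norm gives Lipschitz control of a single edge derivative. For small-step descent from unweighted graphs, it gives only inverse-polylogarithmic control, and only for a log-log time in the worst case. Longer guarantees need further information, such as edgewise agreement or independence of the edges.

The order of the horizon is exact, but the exponent at fixed time is not: the interval $[5,11/2]$ remains open. The lower bound uses a purpose-built network and polylogarithmically small steps. It makes no claim about typical trained networks or constant step sizes. We do not treat fidelity penalties, row conservation or sparse graphs.

## References

Anonymous. Which communication routes help a GNN? A graphon theory of task-conditioned edge sensitivity. Submission to ICLR 2027, 2026.

S. Athreya, S. Pal, R. Somani, and R. Tripathi. Path convergence of Markov chains on large graphs. arXiv:2308.09214, 2023.

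M. Š. Birman and M. Z. Solomjak. Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$. *Mathematics of the USSR-Sbornik*, 2(3), 1967.

H. Buhrman, R. Cleve, and A. Wigderson. Quantum vs. classical communication and computation. In *STOC*, 1998.

Z. Harchaoui, S. Oh, S. Pal, R. Somani, and R. Tripathi. Stochastic optimization on matrices and a graphon McKean–Vlasov limit. arXiv:2210.00422, 2022.

D. Herbst and S. Jegelka. Higher-order graphon neural networks: Approximation and cut distance. In *ICLR*, 2025.

Ł. Kruk, J. Lehoczky, K. Ramanan, and S. Shreve. An explicit formula for the Skorokhod map on $[0,a]$. *Annals of Probability*, 35(5), 2007.

R. Levie. A graphon-signal analysis of graph neural networks. In *NeurIPS*, 2023.

N. Linial and A. Shraibman. Lower bounds in communication complexity based on factorization norms. *Random Structures & Algorithms*, 34(3), 2009.

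N. Nisan and M. Szegedy. On the degree of Boolean functions as real polynomials. *Computational Complexity*, 4, 1994.

S. Oh, S. Pal, R. Somani, and R. Tripathi. Gradient flows on graphons: Existence, convergence, continuity equations. *Journal of Theoretical Probability*, 37(2), 2024.

A. A. Razborov. Quantum communication complexity of symmetric predicates. *Izvestiya: Mathematics*, 67(1), 2003.

A. A. Sherstov. The pattern matrix method. *SIAM Journal on Computing*, 40(6), 2011.

## A Proofs and Technical Details

### A.1 Memory and comparison

*Proof of Lemma 1.* By (4), $a_j-X_j$ is the projection of $a_{j-1}-X_{j-1}$ onto $I_j=[-X_j,1-X_j]$, and likewise for $b$. Project the endpoints of an interval onto $I_j$. The result is the pair of endpoints of the intersection if that is nonempty, and a single point otherwise. Hence

$$[b_j-X_j,\ a_j-X_j]=\bigcap_{i\le j}I_i=\big[-\min_{i\le j}X_i,\ 1-\max_{i\le j}X_i\big]$$

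until the intersection becomes empty. From then on $a_j=b_j$. ∎

*Proof of Lemma 2.* Let $e_j=\|a_j-\widetilde a_j\|_1+\|b_j-\widetilde b_j\|_1$. The identity

$$W^j-\widetilde W^j=(W-\widetilde W)g_j+\widetilde W(a_j-\widetilde a_j)+(1-\widetilde W)(b_j-\widetilde b_j)$$

and (2) give $\Gamma_j\le C(\varepsilon_j+e_j)$. Clipping is nonexpansive, so $e_{j+1}\le e_j+C\eta(\varepsilon_j+e_j)$. Since $e_0=0$, discrete Gronwall finishes the proof. ∎

*Proof of Proposition 6.* Compare each sample with the mixture dynamics of the mean kernel $W$. Its $g_j$ is a deterministic step kernel with values in $[0,1]$. The entries of $(W-A)g_j$ above the diagonal are therefore independent, centered and bounded. Hoeffding's inequality and a union bound over $4^n$ pairs of sign vectors give

$$\Pr\{\|(W-A)g_j\|_\square>t\}\le2\cdot4^ne^{-n^2t^2}.$$

Thus $\mathbb E\varepsilon_j\le Cn^{-1/2}$. Apply Lemma 2 and the triangle inequality. ∎

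### A.2 Regularity of node histories

Write $\Delta f_j=f_{j+1}-f_j$. A sequence $(f_j)_{0\le j\le K}$ is *$M$-regular* for step $\eta$ if

$$|f_j|\le M,\qquad|\Delta f_j|\le M\eta,\qquad\sum_j|\Delta^2f_j|\le M\eta.$$

**Lemma 7 (Regular factorization).** *If $K\eta\le T$, then $S_j(u,v)=\langle f_j(u),f'_j(v)\rangle$ in $\mathbb R^{2Ld+2}$, where every coordinate of $f(u)$ and $f'(v)$ is $C(1+T)$-regular.*

*Proof.* Stack the layers into vectors $h,r$. By (1), we may take $f=(h^\top r,1,h,r)$ and $f'=\frac{\Delta\tau}2(1,h^\top r,-r,-h)$.

These are obtained from the edge weights by finitely many averages and $C^2$ maps on compact convex sets. Here we use $\sigma\in C_b^3$ and smoothness of the ridge inverse on positive semidefinite matrices. Since $|\Delta W^j|\le C\eta$, every intermediate quantity has increments at most $C\eta$. In particular, $|\Delta S_j|\le C\eta$.

Fix a route, and let $d_j$ be the increment of either walk in (4). Put $e_j=\eta\Delta S_j$. Clipping is monotone and nonexpansive, so $d_{j+1}$ lies between $0$ and $d_j+e_j$. Consequently

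$$|d_{j+1}-d_j|\le|e_j|+|d_j+e_j|-|d_{j+1}|\le2|e_j|+|d_j|-|d_{j+1}|.$$

Summing gives $\sum_j|\Delta^2W^j|\le C\eta(1+T)$ at every pair.

Averages preserve this bound. A $C^2$ map $F$ preserves it up to a constant, because $|\Delta^2F(w_j)|\le C(|\Delta^2w_j|+\eta^2)$ when the increments of $w$ are $O(\eta)$, and $K\eta^2\le T\eta$. ∎

### A.3 Proof of the upper bound

Define

$$\|F\|_\pi=\inf\Big\{\sum_i\|f_i\|_\infty\|f_i'\|_\infty:\ F(u,v)=\sum_if_i(u)f_i'(v)\Big\},$$

allowing countable sums. This norm is submultiplicative under entrywise products, and $\|QF\|_\square\le\|Q\|_\square\|F\|_\pi$.

**Proposition 8 (Approximation of the memory kernel).** *Let $K\eta\le1$ and $w,\kappa\in(0,1]$. Let $X_j(u,v)=\eta\sum_{i<j}\langle f_i(u),f_i'(v)\rangle$, where $f,f'$ take values in $\mathbb R^D$ and have $1$-regular coordinates. For every sufficiently large power of two $k$, there is a kernel $F$ with*

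$$\big\|F-(w-\operatorname*{osc}_{j\le K}X_j)_+\big\|_\infty\le Ck^{\kappa-5},\qquad\|F\|_\pi\le e^{Ck\log k}.$$

*The constant $C$ and the threshold for $k$ depend only on $D$ and $\kappa$.*

*Proof.* We may assume $K\ge1$.

**Step 1: splines from a small alphabet.** Take a $C$-regular sequence and an integer $N$. Split the indices greedily into maximal intervals with two properties: the time between the first and last index is at most $1/N$, and the second differences inside the interval have total absolute value at most $\eta/N$.

Adding the next index to any interval but the last violates one of these properties. The extended intervals overlap only at endpoints, so there are at most $CN$ intervals. On each one, the sequence is within $N^{-2}$ of an affine function of $j\eta$. Its partial sums, multiplied by $\eta$, are therefore within $N^{-3}$ of a quadratic. All coefficients are bounded by $C$.

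Divide time into cells of length $k^{-5}$, and let $\mathcal G$ consist of the first index in each nonempty cell. Then $0\in\mathcal G$, and restricting the oscillation of $X$ to $\mathcal G$ changes it by $O(k^{-5})$.

A *piece* is an interval of $\mathcal G$ together with a polynomial of degree at most two with coefficients in $k^{-5}\mathbb Z\cap[-C,C]$. There are $k^{O(1)}$ pieces. After rounding, each approximation above is described on $\mathcal G$ by at most $CN$ pieces, with additional error $O(k^{-5})$.

**Step 2: fixing the coarse histories.** Apply Step 1 with $N=k$ to all coordinates of $f$ and $f'$, and group nodes with equal descriptions. There are at most $e^{Ck\log k}$ groups. Within a group, histories differ by $O(k^{-2})$ at all times. The indicator of a product of two groups has $\pi$-norm at most one, so it suffices to construct $F$ on one such rectangle.

Fix a point $(u_0,v_0)$ in the rectangle and write

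$$\langle f_i(u),f_i'(v)\rangle=\langle f_i(u),f_i'(v_0)\rangle+\langle f_i(u_0),f_i'(v)-f_i'(v_0)\rangle+H_i(u,v).$$

The first two terms are $C$-regular. The last is the inner product of two residuals, so $\|H_i\|_\pi\le Ck^{-4}$.

Apply Step 1 with $N=\lceil k^{5/3}\rceil$ to the first two terms. This gives splines $P_j(u)$ and $P'_j(v)$, each with at most $CN$ pieces, that approximate their contributions to $X_j$ within $O(k^{-5})$ on $\mathcal G$.

**Step 3: dyadic sums of the residual.** For each of the $2k-1$ dyadic intervals $I\subseteq[0,1)$ of length at least $1/k$, let $\xi_I=\eta\sum_{i<K,\ i\eta\in I}H_i$. Each index occurs once per scale, so

$$\|\xi_I\|_\infty\le Ck^{-4},\qquad\sum_I\|\xi_I\|_\pi\le Ck^{-4}\log k.\tag{9}$$

The interval $[0,\lfloor kj\eta\rfloor/k)$ is a disjoint union of $O(\log k)$ dyadic intervals. Let $\mathcal L_j(\xi)$ be the sum of the corresponding coordinates. The omitted indices $i<j$ have total duration at most $1/k$, so they contribute $O(k^{-5})$.

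For $\mathbf t\in\mathbb R^{2k-1}$, define

$$\Psi_{\mathbf t}(u,v)=\Big(w-\operatorname*{osc}_{j\in\mathcal G}\big[P_j(u)+P_j'(v)+\mathcal L_j(\mathbf t)\big]\Big)_+ .$$

The target kernel equals $\Psi_{\xi(u,v)}(u,v)+O(k^{-5})$. Also, $\Psi_{\mathbf t}$ is $C\log k$-Lipschitz in $\mathbf t$ for the maximum norm.

**Step 4: approximation at fixed $\mathbf t$.** For $\vartheta\in[-1,2]$, let $Z_\vartheta(u,v)$ count the pairs, consisting of a piece of $P(u)$ and a piece of $P'(v)$, that share an index $j$ with

$$\vartheta+P_j(u)+P_j'(v)+\mathcal L_j(\mathbf t)\notin[0,w].$$

Two interval partitions have at most as many overlapping pairs as they have intervals in total. Thus $Z_\vartheta$ is an integer between $0$ and some $N'=\Theta(N)$. It is also a sum of $k^{O(1)}$ rectangle indicators, at most one for each pair of pieces in the alphabet. Hence $\|Z_\vartheta\|_\pi\le k^{O(1)}$.

The bracket defining $\Psi_{\mathbf t}$ is $O(k^{-5})$ at $j=0$, so every shift that places all its values in $[0,w]$ lies in $[-1,2]$. Therefore

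$$\Psi_{\mathbf t}=\int_{-1}^2\mathbf 1\{Z_\vartheta=0\}\,d\vartheta.$$

Rescale a Chebyshev polynomial to $[1,N']$ and normalize it at zero. This gives a polynomial $\Pi$ of degree $O(\sqrt N\log k)$ with $\Pi(0)=1$ and $|\Pi|\le k^{-5}$ on $[1,N']$. Its roots are at least one, so

$$\|\Pi(Z_\vartheta)\|_\pi\le(1+\|Z_\vartheta\|_\pi)^{\deg\Pi}\le\exp(Ck^{5/6}\log^2k)\le e^{Ck}.$$

Thus $\widehat\Psi_{\mathbf t}=\int_{-1}^2\Pi(Z_\vartheta)\,d\vartheta$ is uniformly within $3k^{-5}$ of $\Psi_{\mathbf t}$ and has $\pi$-norm at most $e^{Ck}$.

**Step 5: smooth rounding of $\xi$.** Fix a nonnegative Schwartz function $J$ of integral one whose Fourier transform is supported in $[-1,1]$. Poisson summation gives $\sum_{i\in\mathbb Z}J(t-i)=1$. All derivatives of $J$ are bounded by one, so its Taylor series gives

$$\|J(k^5\xi_I-i)\|_\pi\le\exp(k^5\|\xi_I\|_\pi).$$

Set

$$F=\sum_{\mathbf i\in\mathbb Z^{2k-1},\ \|\mathbf i\|_\infty\le k^2}\widehat\Psi_{k^{-5}\mathbf i}\ \prod_IJ(k^5\xi_I-\mathbf i_I).$$

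There are $e^{O(k\log k)}$ terms, so (9) gives $\|F\|_\pi\le e^{Ck\log k}$.

At each $(u,v)$, the products form a probability distribution on $\mathbb Z^{2k-1}$. By rapid decay of $J$, all but $O(k^{-5})$ of its mass lies on $\|\mathbf i-k^5\xi\|_\infty\le k^{\kappa/2}$. By (9), these indices all occur in the sum. For each of them, $\widehat\Psi_{k^{-5}\mathbf i}$ is within $Ck^{\kappa/2-5}\log k$ of the target. The other $\widehat\Psi$ are bounded, so the total error is $O(k^{\kappa-5})$. ∎

*Proof of Theorem 3.* Replace $\eta$ by $\eta/(1+T)$, and divide both factors in Lemma 7 by $C(1+T)^2$. They become $1$-regular on a horizon at most one. The resulting path is $X/M$ with $M=C^2(1+T)^5\ge1$. By (6),

$$g_j=M\big(M^{-1}-\operatorname*{osc}_{i\le j}X_i/M\big)_+ .$$

Since $|W-\widetilde W|\le1$, Proposition 8 gives

$$\|(W-\widetilde W)g_j\|_\square\le M\big(Ck^{\kappa-5}+\varepsilon e^{Ck\log k}\big).$$

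Choose $\kappa<5-\alpha$, and take the largest power of two with $Ck\log k\le\frac12\log(1/\varepsilon)$. Then $k\asymp\log(1/\varepsilon)/\log\log(1/\varepsilon)$, and the right side is at most $C_\alpha M\log^{-\alpha}(1/\varepsilon)$. Values of $\varepsilon$ bounded away from zero are covered by enlarging $C_\alpha$. Apply Lemma 2 and absorb powers of $1+T$ into $e^{CT}$. ∎

### A.4 The network for the lower bound

Split the nodes into five equal classes: probes $\mathcal U$ and $\mathcal V$, anchors $\mathcal A$, timers $\mathcal B$, and collectors $\mathcal C$. Each node has a sign $\chi=\pm1$, balanced within its class. Each anchor has a lifetime $s\in[1/4,1/2]$. The inputs are the class indicators, $\chi$, and $\mathbf 1_{\mathcal A}/s$.

Write $\mathbb E_Y$ for the average over $Y$. Define the probe message, timer, gate and imbalance by

$$\omega(u)=\mathbb E_{a\in\mathcal A}W(u,a)\chi(a),\qquad\theta=\mathbb E_{\mathcal B\times\mathcal U}W,\qquad\gamma=\mathbb E_{\mathcal B\times\mathcal V}W,\qquad\zeta=\mathbb E_{\mathcal U\times\mathcal V}W(u,v)\chi(v).$$

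Let $\psi(\zeta)=\zeta^2+\zeta^3$. Since $|\zeta|\le1/2$, we have $\psi\ge0$ and $\zeta\psi'(\zeta)\ge\zeta^2/2$. Put

$$E(W)=\mathbb E_{\mathcal U\times\mathcal V}\big(W-\tfrac14\big)\omega(u)\omega(v)-\mathbb E_{\mathcal U\times\mathcal A}\frac Ws-\mathbb E_{\mathcal V\times\mathcal A}\frac Ws+\theta+\gamma\big(\theta-\tfrac34+\psi(\zeta)\big).$$

Then $DE[V]$ is the sum of $\mathbb E_{Y\times Y'}GV$ over the following blocks.

| Block | $G$ |
|---|---|
| $\mathcal U\times\mathcal V$ | $\omega(u)\omega(v)+\gamma\psi'(\zeta)\chi(v)$ |
| $\mathcal U\times\mathcal A$ and $\mathcal V\times\mathcal A$ | $-1/s+\chi(a)\rho(u)$ |
| $\mathcal B\times\mathcal U$ | $1+\gamma$ |
| $\mathcal B\times\mathcal V$ | $\theta-\frac34+\psi(\zeta)$ |

Here $\rho(u)=\mathbb E_v(W(u,v)-\frac14)\omega(v)$, averaged over the opposite probe class. Extend $G$ symmetrically, and by zero to the other pairs of non-collectors.

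**Lemma 9 (Exact realization).** *There are a fixed network and a smooth function $\Lambda$, with $\Lambda'$ negative and bounded away from zero on the range of $E$, such that the following holds. Whenever $W=1$ between $\mathcal C$ and its complement, we have $\Phi(W)=\Lambda(E(W))$, the sensitivity is positive on those pairs, and $S_W=-\frac{25}2\Lambda'(E)\,G$ on pairs of non-collectors.*

*Proof.* Take $\Delta\tau=\mu=1$, $m=\mathbf 1_{\mathcal C}$ and $y=1$. Let $\sigma$ be smooth, increasing and bounded with bounded derivatives, and let $\sigma(z)=z+z^2$ for $|z|\le1/4$. On that interval, $z$ and $z^2$ are linear combinations of $\sigma(z)$ and $\sigma(-z)$.

First allow different weights in each layer. By rescaling and polarization, finitely many layers can carry out exactly any finite sequence of affine combinations, products and applications of $D_W$ on uniformly bounded features. For distinct classes $Y,Y'$,

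$$5\cdot\mathbf 1_Y(u)\,D_W(\mathbf 1_{Y'}f)(u)=\mathbf 1_Y(u)\,\mathbb E_{v\in Y'}W(u,v)f(v).$$

Hence $E$ is a polynomial in class averages $\mathbb E_Yf$ of computable features that involve no collector edges.

At a collector $w$, replace each such average by $\mathbb E_{u\in Y}W(w,u)f(u)$, and add $M\sum_{Y\ne\mathcal C}\mathbb E_{u\in Y}W(w,u)$. Call the result $o(w)$. Under the hypothesis, $o=E+4M$. For a large constant $M$, both $o$ and its derivative with respect to each edge from $w$ to a non-collector are positive and bounded away from zero. Let the last layer output the single coordinate $\sigma(c_0o)$, with $c_0>0$ small.

To share weights, stack the layers into coordinate blocks $0,\dots,L$, and put the input in block $0$. Update block $\ell$ from block $\ell-1$, and reset block $0$ to $\sigma(0)=0$. At depth $L$, block $L$ contains the output. Every earlier block has been computed from the zero signal, so it is independent of the node and of $W$.

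Under the hypothesis, all collectors have the same final state. The ridge minimum is therefore

$$\Lambda(E)=\frac1{2\big(C_0+\sigma(c_0(E+4M))^2\big)}$$

for a constant $C_0\ge1$. Differentiating at the optimal readout gives $D\Phi[V]=\Lambda'(E)\,\mathbb E_{\mathcal C}Do[V]$. Each block has area $1/25$ and occurs in both orders, which gives the stated sensitivity. ∎

Collector edges that start at one thus stay at one. Between non-collectors, descent becomes

$$W^{j+1}=\operatorname{clip}(W^j+\Delta t_j\,G_j),\qquad t_0=0,\qquad c\eta\le\Delta t_j\le C\eta.\tag{10}$$

The effective times $t_j$ may differ between the two runs. We use only these bounds on their increments.

### A.5 The two graphs

Let $k$ be even, and give each class $2^{k+1}$ vertices. Identify each probe class with $\{\pm1\}^k\times\{\pm1\}$, the last coordinate being $\chi$. Write $\langle u,v\rangle$ for the inner product of the $k$-bit codes. The anchors are the pairs $(s,\chi)$, with $s$ in a uniform grid of $2^k$ points in $[1/4,1/2]$. Join the collectors to all other classes. There are two further kinds of edge.

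**Edges between probes.** In the graph $A_\varsigma$, $\varsigma=\pm1$, join $u\in\mathcal U$ to $v\in\mathcal V$ in two cases: $\chi(v)=\varsigma$ and $\langle u,v\rangle\equiv0\pmod8$, or $\chi(v)=-\varsigma$ and $\langle u,v\rangle\equiv4\pmod8$. Equivalently,

$$A_\varsigma(u,v)=\tfrac14+\tfrac14\cos\tfrac{\pi\langle u,v\rangle}2+\tfrac12\varsigma\chi(v)\cos\tfrac{\pi\langle u,v\rangle}4.\tag{11}$$

The two graphs agree elsewhere. The matrix $e^{i\pi\langle u,v\rangle/4}$ is the $k$th tensor power of a $2\times2$ matrix with orthogonal rows of length $\sqrt2$. Its operator norm is $2^{k/2}$, so

$$\|A_+-A_-\|_\square\le\tfrac2{25}\,2^{-k/2}\le n^{-1/2}.$$

Averages over the cube factor by coordinates. Hence, for every probe $u$, with $v$ ranging over the opposite class,

$$\mathbb E_v\big(A_\varsigma(u,v)-\tfrac14\big)=O(2^{-k/2}),\qquad\mathbb E_v\big(A_\varsigma(u,v)-\tfrac14\big)v_i=O(2^{-k/2}).\tag{12}$$

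**Edges to anchors.** Pad the codes to length $5k$:

$$\bar u=(1^{3k},\,u_1,\dots,u_k,\,1^k)\quad(u\in\mathcal U),\qquad\bar v=((-1)^{2k},\,1^k,\,v_1,\dots,v_k,\,1^k)\quad(v\in\mathcal V).$$

Here exponents denote repetition. Fix a nonzero $\varphi\in C_c^\infty(0,1)$ with $|\varphi''|\le1/100$. For every probe, set

$$F_u(t)=k^{-2}\sum_{i=1}^{5k}\bar u_i\,\varphi\big(20k(t-\tfrac14)-i+1\big).$$

This is supported in $(1/4,1/2)$. It satisfies $F_u=O(k^{-2})$, $F_u'=O(k^{-1})$, $|F_u''|\le4$ and $F_u'''=O(k)$.

Assign to the pair $(u,(s,\chi))$ the density $\frac12+\frac14\chi sF_u''(s)\in[0,1]$. For each $u$ and $\chi$, order these densities by $s$, and take the adjacency entries to be the successive differences of the floors of their partial sums. The entries lie in $\{0,1\}$, and partial sums change by less than one. Summation by parts and a Riemann sum give, uniformly in $t\ge0$,

$$\mathbb E_{a\in\mathcal A}A_\varsigma(u,a)\chi(a)(1-t/s)_+=\int F_u''(s)(s-t)_+\,ds+O(k2^{-k})=F_u(t)+O(k2^{-k}).\tag{13}$$

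**The intended path.** Let $X^*(t)=\int_0^tF_uF_v$ and $\delta=\|\varphi\|_2^2/(20k^5)$. During bump $i$, this path moves monotonically by $\delta\bar u_i\bar v_i$. It falls to $-2k\delta$ and rises to $-k\delta$. It stays in $[-2k\delta,0]$ while the codes are read, and then rises to $\delta\langle u,v\rangle$. Thus

$$\min X^*=-2k\delta,\qquad\max X^*=\delta\langle u,v\rangle_+,\qquad X^*(t)=\delta\langle u,v\rangle\quad(t\ge\tfrac12).\tag{14}$$

**Lemma 10 (Correlation with the hidden pattern).** *For large even $k$ and uniform codes,*

$$\mathbb E\big[\langle u,v\rangle_+\cos(\pi\langle u,v\rangle/4)\big]\le-ck^{-1/2}.$$

*Proof.* The variable $Z=\langle u,v\rangle/2$ is a symmetric integer with characteristic function $\phi(t)=\cos^k(t/2)\ge0$. The expectation equals $\mathbb E[|Z|\cos(\pi Z/2)]$. Fejér's identity $|Z|=\frac1{2\pi}\int_{-\pi}^\pi\frac{1-\cos Zt}{1-\cos t}\,dt$ turns this into

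$$\frac1{2\pi}\int_{-\pi}^\pi\frac{\phi(\frac\pi2)-\frac12\phi(\frac\pi2+t)-\frac12\phi(\frac\pi2-t)}{1-\cos t}\,dt.$$

For large $k$, $\phi$ is convex on $[\pi/4,3\pi/4]$, so the integrand is nonpositive for $|t|\le\pi/4$. On the rest of the domain, the positive term contributes $O(2^{-k/2})$. On $|t-\pi/2|\le k^{-1/2}$ we have $\phi(\pi/2-t)\ge1/2$, so the last term contributes at most $-ck^{-1/2}$. ∎

### A.6 Proof of Theorem 4

Fix $\varsigma$ and write $A=A_\varsigma$. The hypothesis on the step size gives $\eta=O(k^{-3})$. Let $j_*$ be the first index with $t_{j_*}\ge2/3$.

**Reading the codes.** Suppose $j\le j_*$ and $\gamma_i=0$ for all $i<j$. Define

$$e_j=\max_{i\le j}\ \max_{u\in\mathcal U\cup\mathcal V}|\omega_i(u)-F_u(t_i)|.$$

On probe–anchor pairs, $G\le-1$ always, because $1/s\ge2$ and $|\rho|\le1$. Therefore

$$A^j(u,a)=A(u,a)\Big(1-\frac{t_j}s+\chi(a)\sum_{i<j}\Delta t_i\,\rho_i(u)\Big)_+.\tag{15}$$

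By (13),

$$e_j\le Ck2^{-k}+\sum_{i<j}\Delta t_i\|\rho_i\|_\infty.$$

Since $|\omega_i|\le1$, on $\mathcal U\times\mathcal V$ we have

$$|A^j-A|\le\sum_{i<j}\Delta t_i\|\omega_i\|_\infty^2\le C(k^{-4}+e_j).$$

Split the feedback as

$$\rho_j(u)=\mathbb E_v(A-\tfrac14)F_v(t_j)+\mathbb E_v(A^j-A)F_v(t_j)+\mathbb E_v(A^j-\tfrac14)\big(\omega_j(v)-F_v(t_j)\big).$$

At most one bump is active at a time, so (12) makes the first term $O(2^{-k/2})$. The other two are $O(k^{-6}+e_j)$. These inequalities also hold at all earlier indices, so Gronwall's inequality gives

$$e_j+\|\rho_j\|_\infty\le Ck^{-6},\tag{16}$$

with $C$ independent of $j$.

It follows that $|\zeta_i|\le Ck^{-4}$ for $i\le j$. For $i<j$ we also have $\theta_i=t_i<2/3$. For large $k$, $G_i$ is thus negative on $\mathcal B\times\mathcal V$, and $\gamma_j=0$. By induction, the gate stays closed and (16) holds through $j_*$.

**The recorded imbalance.** On $\mathcal U\times\mathcal V$, the product $F_uF_v$ is $O(k^{-3})$-Lipschitz. Hence, for $j\le j_*$,

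$$X_j=\sum_{i<j}\Delta t_i\,\omega_i(u)\omega_i(v)=X^*(t_j)+O(k^{-8}+\eta k^{-3})=X^*(t_j)+O(k^{-6}).$$

Sampling $X^*$ at the times $t_j$ changes its extrema by $O(\eta k^{-4})$. Lemma 1 and (14) now give

$$A^{j_*}=b_{j_*}+Ag_{j_*}=\delta\big(2k+\langle u,v\rangle\big)+A\big(1-2k\delta-\delta\langle u,v\rangle_+\big)+O(k^{-6}).$$

Multiply by $\chi(v)$ and average. Among the explicit terms, only the last term of (11) survives the average over $\chi$. By Lemma 10,

$$\varsigma\,\zeta_{j_*}=-\frac\delta2\,\mathbb E\big[\langle u,v\rangle_+\cos(\pi\langle u,v\rangle/4)\big]+O(k^{-6})\ge ck^{-11/2}.\tag{17}$$

**Amplification.** By (15) and (16), all probe–anchor weights vanish at $j_*$. They remain zero, so $\omega=0$ from then on. The timer reaches one by time $1+C\eta$. After that the gate rises at rate at least $1/4$, so $\gamma_j=1$ whenever $t_j\ge6$.

For $j\ge j_*$, set $U_j=\sum_{j_*\le i<j}\Delta t_i\,\gamma_i|\psi'(\zeta_i)|$. Since $\psi'(\zeta)$ has the sign of $\zeta$, induction shows that $\varsigma\zeta_j$ is nondecreasing and that

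$$A^j(u,v)=\operatorname{clip}\big(A^{j_*}(u,v)+\varsigma\chi(v)U_j\big).$$

The initial non-edges with $\chi(v)=\varsigma$ form a fraction $3/8-o(1)\ge1/3$ of $\mathcal U\times\mathcal V$. Their weights at $j_*$ are below $1/2$. While $U_j\le1$, it follows that

$$|\zeta_j|\ge Y_j:=|\zeta_{j_*}|+U_j/6.$$

If also $t_j\ge6$, then $Y_{j+1}\ge(1+\Delta t_j/12)\,Y_j$. Once $U_j\ge1$, the block equals $\mathbf 1\{\chi(v)=\varsigma\}$ and $\zeta_j=\varsigma/2$. With (10) and (17), this gives a constant $T_0$ such that $\gamma_K=1$ and

$$\varsigma\,\zeta_K\ge c\min\{1,\ e^{cK\eta}k^{-11/2}\}\qquad(K\eta\ge T_0).\tag{18}$$

**Comparing the runs.** Testing against $\mathbf 1_{\mathcal U}(u)\chi(v)\mathbf 1_{\mathcal V}(v)$ shows that the cut distance is at least $1/25$ of the difference between the two imbalances. On $\mathcal U\times\mathcal V$, the two sensitivities have opposite signs, and each has magnitude at least a constant times its own $|\zeta_K|$. Since $k\asymp\log n$, (18) proves (i).

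The growth of $Y_j$ forces $U_K\ge1$ once $K\eta\ge C\log k$. At that point every nonzero sensitivity pushes its weight against the boundary on which it already lies, so each run is stationary. The final values are $E=\frac54+\psi(\pm\frac12)$, that is, $13/8$ and $11/8$. The losses differ by the positive constant $\Lambda(11/8)-\Lambda(13/8)$, which proves (ii). ∎
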